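\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\dK}{d_K}
\newcommand{\NID}{\operatorname{NID}}
\newcommand{\pref}[2]{#1\mathbin{\upharpoonright}#2}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\tup}[1]{\langle #1\rangle}
\title{Quasi-isometric rigidity and a zero--one law for Lipschitz maps of information distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study maps from the space of binary strings with information distance into itself, with no computability assumption. Every quasi-isometry of this space moves each string $x$ by $O(\log\log K(x))$, however large its multiplicative distortion. Every Lipschitz map obeys a zero--one law on the strings of each length $n$: either most of them are sent within a bounded distance of one string, or most of them can be recovered from their images with $O(\log n)$ additional bits. If a Lipschitz map has fibres of bounded size, then every string can be recovered with $O(\log K(x))$ bits, and this order is optimal. For normalized information distance, a bijection that is uniformly continuous in both directions is asymptotically the identity. Finally, no map multiplies all information distances by a factor $s>1$, even with an error logarithmic in the lengths. This answers Hutter's question about scale-embeddings of the space into itself.
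\end{abstract}

\section{Introduction}
The information distance between two strings counts the bits that must be supplied to compute either string from the other. It is due to Bennett, G\'acs, Li, Vit\'anyi and Zurek~\cite{bennett}. Hutter~\cite{hutter} proposed to study the resulting metric space $B_K^*$ through embeddings. He showed that bounded subsets of $(\mathbb R^m,\|\cdot\|_1)$ scale-embed into it. Hou~\cite{hou} proved that all finite complete bipartite graphs do so, and that the integer line does not.

Hutter's Open Problem 15, on endomorphisms and automorphisms, concerns maps of $B_K^*$ into itself. Computable injections preserve distances up to a constant, but they move every string by a bounded amount and are geometrically trivial. The problem asks whether $B_K^*$ scale-embeds into itself. Behind it lies a more general question: does the geometry record only how much information strings share, or also which information they contain? The embeddings in~\cite{hutter,hou} work with any sufficiently random source. One might therefore expect many noncomputable symmetries that exchange one random string for an unrelated one.

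We show that there are none, even if distances may be distorted by an arbitrary constant factor. Every quasi-isometry of $B_K^*$ moves each string $x$ by $O(\log\log K(x))$ (Theorem~\ref{thm:qi}). Thus the coarse geometry alone determines the content of each string, with an error exponentially smaller than the usual logarithmic precision of the subject.

We then consider arbitrary Lipschitz maps, that is, encodings that send similar strings to similar strings. On the strings of a given length, such an encoding typically keeps almost none of the information or almost all of it (Theorem~\ref{thm:law}). For example, there is no Lipschitz way to retain half of the information in a random string. If the fibres have bounded size, then every string can be recovered with logarithmically many bits, and logarithmically many may be needed (Theorem~\ref{thm:fibres}). The same method gives rigidity of the normalized information distance of Li, Chen, Li, Ma and Vit\'anyi~\cite{li} under uniform homeomorphisms (Theorem~\ref{thm:nid}). An independent argument answers Open Problem 15 negatively (Theorem~\ref{thm:dilation}).

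These statements have counterparts for infinite sequences. Conditional complexity is a finite analogue of Turing reducibility, a view developed by Chernov et al.~\cite{chernov}. Theorem~\ref{thm:qi} corresponds to the rigidity of the Turing degrees, a proof of which is announced in~\cite{openai}. Theorem~\ref{thm:law} corresponds to the first part of Martin's conjecture, proved for uniformly invariant functions by Slaman and Steel~\cite{slaman}: under determinacy, such a function is constant or increasing on a cone. We use neither result.

Our proofs place near each string a graph of bounded degree that encodes it. Counting shows that few of these graphs can be mapped, without heavy collapsing, into a small neighbourhood of any one point. Counting graphs against possible images is a familiar source of non-embeddability results; see Matou\v sek~\cite{matousek}. This step gives logarithmic error. To reach doubly logarithmic error, we show that a string and its image can both bound the time at which the decoding succeeds. Three standard tools enter here: bounds on running times as a form of information~\cite{vs}, removal of a random input by counting halting computations~\cite{leeuw}, and the greedy colouring of~\cite{bennett}.

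Section~\ref{sec:main} gives the precise statements. Section~\ref{sec:code} constructs the graphs and treats maps with bounded fibres. Sections~\ref{sec:qi}, \ref{sec:law} and~\ref{sec:nid} treat quasi-isometries, general Lipschitz maps and the normalized distance. Section~\ref{sec:dilation} excludes dilations, and Section~\ref{sec:conclusion} lists what remains open. We cite~\cite{hutter} by the numbering of its arXiv version.

\section{Definitions and main results}\label{sec:main}
\subsection{Information distance and its self-maps}
Let $K(x\mid y)$ be conditional prefix complexity for an optimal machine $U$. Write $\Lambda$ for the empty string and $K(x)=K(x\mid\Lambda)$. Integers, tuples and finite sets are encoded as strings. As in~\cite{hutter,hou}, put $\dK(x,x)=0$ and
\[
 \dK(x,y)=\max\{K(x\mid y),K(y\mid x)\}+c_{\rm ref}\qquad(x\ne y),
\]
where $c_{\rm ref}\ge1$ is a constant for which $\dK$ is a metric~\cite[Theorem 5]{hutter}. This defines $B_K^*=(\bits^*,\dK)$. We abbreviate $\lg t=\log_2(t+2)$.

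We use the following standard facts~\cite{shen}:
\begin{gather}
 K(x\mid z)\le K(y\mid z)+K(x\mid y,z)+O(1),\label{eq:compose}\\
 |\{x:K(x\mid y)\le k\}|\le2^k,\label{eq:count}\\
 K(x,y)=K(x)+K(y\mid x)+O(\lg K(x,y)).\label{eq:symmetry}
\end{gather}
Also, if a fixed algorithm given $y$ enumerates a set of at most $2^k$ strings, then each member has complexity at most $k+O(\lg k)$ given $y$.

A map $F:\bits^*\to\bits^*$ is \emph{Lipschitz} if $\dK(F(x),F(y))\le L\,\dK(x,y)$ for some $L\ge1$ and all $x,y$. Allowing an additive constant gives the same class, because nonzero distances are at least one. The map is a \emph{quasi-isometry} if, for some $L\ge1$,
\[
 L^{-1}\dK(x,y)-L\le\dK(F(x),F(y))\le L\,\dK(x,y)+L
\]
for all $x,y$, and every string is within distance $L$ of the image of $F$. Both classes are unchanged if we use plain complexity, or the sum of the two conditional complexities. No map in this paper is assumed computable. Implied constants may depend on $F$ unless they are called absolute.

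\subsection{Quasi-isometries}
\begin{theorem}\label{thm:qi}
For every quasi-isometry $F$ of $B_K^*$, there is a constant $C$ such that
\[
 \dK(x,F(x))\le C\lg\lg K(x)\qquad\text{for all }x\in\bits^*.
\]
\end{theorem}

\subsection{Lipschitz maps}
\begin{theorem}\label{thm:law}
For every Lipschitz map $F:B_K^*\to B_K^*$, there is a constant $C$ such that, for each length $n$, at least one of the following holds.
\begin{enumerate}
\item There is a string $g$ such that, for every $k\ge1$, all but a fraction $2^{-k}$ of the strings $x\in\bits^n$ satisfy $\dK(F(x),g)\le Ck$.
\item For every $k\ge1$, all but a fraction $2^{-k}$ of the strings $x\in\bits^n$ satisfy $K(x\mid F(x))\le C(k+\lg n)$.
\end{enumerate}
\end{theorem}

For any infinite binary sequence $\omega$, the map sending $x$ to the prefix $\pref{\omega}{K(x)}$ is an example of the first kind. The map $x\mapsto\tup{x,\pref{\omega}{K(x)}}$ is an example of the second. When the fibres are bounded, there are no exceptional strings.

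\begin{theorem}\label{thm:fibres}
\leavevmode
\begin{enumerate}
\item If $F:B_K^*\to B_K^*$ is Lipschitz and $\sup_z|F^{-1}(z)|<\infty$, then there is a constant $C$ such that $K(x\mid F(x))\le C\lg K(x)$ for all $x$.
\item There is an injective Lipschitz map $F$ such that $K(x\mid F(x))\ge\log_2K(x)-1$ for infinitely many $x$.
\end{enumerate}
\end{theorem}

\subsection{Normalized information distance}
Put $\NID(x,y)=\dK(x,y)/\max\{K(x),K(y)\}$. Call $F$ \emph{uniformly continuous for $\NID$} if, for every $\varepsilon>0$, there is $\delta>0$ such that $\NID(x,y)\le\delta$ implies $\NID(F(x),F(y))\le\varepsilon$.

\begin{theorem}\label{thm:nid}
Let $F$ be a bijection of $\bits^*$ such that $F$ and $F^{-1}$ are uniformly continuous for $\NID$. Then $\NID(x,F(x))\to0$ as $K(x)\to\infty$.
\end{theorem}

\subsection{Dilations}
\begin{theorem}\label{thm:dilation}
Let $s>1$ and $C\ge0$. No map $F:\bits^*\to\bits^*$ satisfies
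\[
 |\dK(F(x),F(y))-s\,\dK(x,y)|\le C\lg(|x|+|y|)\qquad\text{for all }x,y.
\]
\end{theorem}

A string or sequence scale-embedding of $B_K^*$ into itself~\cite[Definitions 8--9]{hutter} would give such a map at scale $s=2$, with bounded error. Hence Open Problem 15 has a negative answer for the prefix-complexity distance.

\section{Recovering a string from a graph}\label{sec:code}
We first replace the metric by a graph of bounded degree and assign a permutation to each string. We then show how to read the string from a distorted image of the permutation. The last two subsections prove the two parts of Theorem~\ref{thm:fibres}.

\subsection{The graphs $\Gamma_b$}
Graphs are undirected and may have loops. A \emph{homomorphism} sends adjacent vertices to adjacent vertices. A \emph{$b$-host} is a graph in which each vertex has at most $2^b$ neighbours.

For a positive integer $b$, let $\Gamma_b$ be the graph on $\bits^*$ in which $z,z'$ are adjacent when $K(z\mid z')\le b$ and $K(z'\mid z)\le b$. Its edges can be enumerated given $b$, and it is a $b$-host by~\eqref{eq:count}.

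\begin{lemma}\label{lem:paths}
There is $b_0$ such that $\Gamma_{b_0}$ has a loop at every vertex and any two strings $x,y$ are joined in $\Gamma_{b_0}$ by a path of length $O(\dK(x,y))$. Consequently, a map is Lipschitz if it sends the edges of $\Gamma_{b_0}$ to pairs at uniformly bounded distance.
\end{lemma}
\begin{proof}
Loops exist for large $b_0$ because $K(z\mid z)=O(1)$. For $x\ne y$, let $p,q$ be shortest programs with $U(p,x)=y$ and $U(q,y)=x$. Pass from $x$ to $\tup{x,\Lambda,\Lambda}$, and append one bit at a time to reach $\tup{x,p,q}$. Move to $\tup{y,p,q}$, erase $p$ and $q$ one bit at a time, and finish at $y$. Each step and its reverse are carried out by one of finitely many fixed algorithms. The last assertion follows from the triangle inequality.
\end{proof}

From now on $b\ge b_0$, so strings at distance at most $b$ are adjacent in $\Gamma_b$.

\subsection{A family of permutations}
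For $n\ge0$, put
\begin{equation}\label{eq:h}
 h=h(n,b)=10b+18+2\ceil{\log_2(n+3)},\qquad N=2^h.
\end{equation}
Let $V=\bits^{\le h}$ be the binary tree with root $\Lambda$ and with the $N$ strings of length $h$ as leaves. For a permutation $\pi$ of the leaves, let $T(\pi)$ be this tree with a \emph{chord} added between $\rho$ and $\pi(\rho)$ for each leaf $\rho$.

Let $Q$ be a $b$-host with a root $u$. We say that $\pi$ \emph{fits} $Q$ if there are a prefix-closed set $V'\subseteq V$ and a map $\phi:V'\to Q$ with the following properties. It satisfies $\phi(\Lambda)=u$, it sends tree edges within $V'$ to edges, and at least $N/2$ leaves $\rho$ satisfy:
\begin{enumerate}
\item[(a)] $\rho,\pi(\rho)\in V'$, and their images are adjacent;
\item[(b)] at most $\sqrt N$ leaves have image $\phi(\pi(\rho))$.
\end{enumerate}
Fitting is preserved when the host is enlarged.

\begin{lemma}\label{lem:code}
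There are permutations $\pi_w$, $w\in\bits^n$, computable from $(w,b)$, with the following property. For every rooted $b$-host $Q$ with $S$ vertices, $\pi_w$ fits $Q$ for fewer than $S^2$ strings $w$.
\end{lemma}
\begin{proof}
Fix $Q$ and let $\pi$ be uniformly random. Each nonroot vertex of $V$ is either omitted or sent to a neighbour of its parent's image. Hence there are at most $2^{2N(b+1)}$ choices of $(V',\phi)$. There are at most $2^N$ choices of a set of $N/2$ leaves in $V'$.

Fix these choices. For each chosen leaf $\rho$, conditions (a) and (b) confine $\pi(\rho)$ to a fixed set of at most $2^b\sqrt N$ leaves. Reveal these values of $\pi$ one at a time. At least $N/2$ values are available at each step, so all the conditions hold with probability at most $(2^{b+1}/\sqrt N)^{N/2}$. Thus $\pi$ fits $Q$ with probability at most $2^E$, where
\[
 E=2N(b+1)+N+\frac N2\Bigl(b+1-\frac h2\Bigr)=\frac N4(10b+14-h)\le-N.
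\]

Now choose the $\pi_w$ independently. There are at most $2^{S^2}$ hosts on $\{1,\ldots,S\}$ with root $1$, and at most $2^{nS^2}$ sets of $S^2$ strings. Since $N\ge n+3$, the property fails with probability at most
\[
 \sum_{S\ge1}2^{(1+n-N)S^2}\le\sum_{S\ge1}4^{-S^2}<1.
\]
Only hosts with $S\le2^n$ need to be checked, so exhaustive search finds a suitable family from $n$ and $b$.
\end{proof}

\subsection{Decoding and maps with bounded fibres}
\begin{lemma}\label{lem:read}
Let $w\in\bits^n$ and let $\phi:T(\pi_w)\to\Gamma_b$ be a homomorphism. Suppose that at least half of the leaves lie in fibres of $\phi$ containing at most $\sqrt N$ leaves. If $R$ is an integer with $K(\phi(\rho)\mid\phi(\Lambda))\le R$ for all $\rho\in V$, then
\[
 K(w\mid\phi(\Lambda))\le2R+O(\lg(n+b+R)),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Put $u=\phi(\Lambda)$. Let $Q$ be the subgraph of $\Gamma_b$ induced on $\{z:K(z\mid u)\le R\}$, rooted at $u$. It has at most $2^R$ vertices, and $\pi_w$ fits it. Given $u,n,b,R$, we can enumerate $Q$, and hence the strings $w'\in\bits^n$ for which $\pi_{w'}$ fits $Q$. By Lemma~\ref{lem:code}, there are fewer than $2^{2R}$ of them.
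\end{proof}

The decoder never evaluates $\phi$. This is why the lemma applies to noncomputable maps.

\begin{corollary}\label{cor:transfer}
If $F$ is Lipschitz and has fibres of bounded size, then there is a constant $C$ such that, for all strings $y,w$,
\[
 K(w\mid F(y))\le C\bigl(K(w\mid y)+\lg|w|\bigr).
\]
\end{corollary}
\begin{proof}
Let $L$ bound both the Lipschitz constant and the fibre sizes. Put $n=|w|$ and $m(\rho)=\tup{y,w,b,\rho}$ for $\rho\in V$. Each $m(\rho)$ determines $\pi_w$. Hence $m$ sends the edges of $T(\pi_w)$ to pairs at distance at most an absolute constant $c_0\ge1$, which does not depend on $b$. Fix $b\ge\max\{b_0,Lc_0\}$.

Then $\phi=F\circ m$ is a homomorphism into $\Gamma_b$ with fibres of size at most $L\le\sqrt N$. Lemma~\ref{lem:read} applies with $R=O(h)=O(\lg n)$ and gives $K(w\mid\phi(\Lambda))=O(\lg n)$. Also $\dK(y,m(\Lambda))\le K(w\mid y)+O(1)$, so $K(\phi(\Lambda)\mid F(y))\le LK(w\mid y)+O(1)$. Combine the two bounds by~\eqref{eq:compose}.
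\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fibres}(1)]
Given $x$ and $K(x)$, we can search for a program $w$ of length $K(x)$ that outputs $x$. Thus $K(w\mid x)=O(\lg K(x))$. Corollary~\ref{cor:transfer} gives $K(w\mid F(x))=O(\lg K(x))$, and $w$ determines $x$.
\end{proof}

\subsection{The logarithmic term is necessary}
The construction describes the strings near $x$ by their positions in an abstract copy of a ball around $x$. It then gradually forgets which of the many balls of that shape was meant.

\begin{proof}[Proof of Theorem~\ref{thm:fibres}(2)]
Work in $\Gamma=\Gamma_{b_0}$. For large $n$, put $r=\floor{(\log_2n)/(8b_0)}$. Balls of radius $2r$ and $4r$ in $\Gamma$ have at most $n^{1/4}$ and $n^{1/2}$ vertices, respectively.

For $x\in\bits^n$, let $B(x)$ be the subgraph induced on the ball of radius $2r$ about $x$, and let $e$ be its number of edges. Number its vertices lexicographically, and write $\mu(y)$ for the number of $y$. This gives an abstract rooted graph $H$, for which there are at most $n2^{\sqrt n}$ possibilities.

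Given any $x'\in\bits^n$ and $e$, enumerate $\Gamma$ until the current ball of radius $2r$ about $x'$ has at least $e$ edges. If this happens, let $H_e(x')$ be the numbered form of that ball. For $x'=x$, the procedure finds exactly $B(x)$. Let $i\ge0$ be the position of $x$ in the enumeration of the set $\{x'\in\bits^n:H_e(x')=H\}$.

We identify $x$ locally by a prime fingerprint, as in~\cite{karp}. Regard strings of length $n$ as integers. A nonzero difference of two of them has fewer than $n$ prime divisors. Hence one of the first $n^2$ primes, say $p$, separates $x$ modulo $p$ from every other string of length $n$ within $4r$ steps of $x$. Let $q$ be a string of length $O(\lg n)$ encoding $(n,e,p,x\bmod p)$.

For $y\in B(x)$, a search within $2r$ steps of $y$ recovers $x$ from $(y,q)$. Conversely, $(q,H,i)$ determines $x$. It follows that
\begin{equation}\label{eq:coordinates}
 \tup{y,q}\quad\text{and}\quad\tup{q,H,\mu(y),i}
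 \quad\text{are computable from each other.}
\end{equation}

Let $D$ be a positive integer constant. For a string $y$ at graph distance $j$ from $x$, define
\[
 F_x(y)=
 \begin{cases}
 \tup{1,q,H,\mu(y),\floor{i/2^{D(r-j)}}},&j\le r,\\
 \tup{0,y,\pref{q}{\ceil{|q|(2r-j)/r}}},&r<j\le2r,\\
 \tup{0,y,\Lambda},&j>2r.
 \end{cases}
\]
Consider an edge of $\Gamma$. In the first region, $\mu(y)$ moves to a neighbour in $H$, and the last entry gains or loses at most $D$ bits. Outside that region, the prefix of $q$ gains or loses at most $|q|/r+1=O(1)$ bits. Between $j=r$ and $j=r+1$, we also use~\eqref{eq:coordinates}. Thus $F_x$ sends edges to pairs at a distance bounded independently of $x$ and $n$.

The value $F_x(x)$ is determined by $q$, $H$ and $\floor{i/2^{Dr}}$. For fixed $q$, the sets $\{x':H_e(x')=H\}$ are disjoint, so at most $2^{n-Dr}+n2^{\sqrt n}$ values occur. There are $n^{O(1)}$ choices of $q$, with an exponent independent of $D$. Choose $D$ so that, for large $n$, at most $2^n/(4n)$ values occur in total. By~\eqref{eq:count}, at most $2^n/4$ strings $x$ satisfy $K(x\mid F_x(x))\le\log_2n$, and at most $2^n/4$ satisfy $K(x)\le n-2$. Choose $x_n\in\bits^n$ outside both sets.

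Let $n$ range over the sufficiently large powers of two. Strings in $B(x_n)$ have complexity $n+O(\lg n)$, so these balls are disjoint and no edge joins two of them. Put $F=F_{x_n}$ on $B(x_n)$, and $F(y)=\tup{0,y,\Lambda}$ elsewhere. By Lemma~\ref{lem:paths}, $F$ is Lipschitz. It is injective, because each value contains either $y$ or both $n$ and $\mu(y)$. Finally, $K(x_n\mid F(x_n))>\log_2n\ge\log_2K(x_n)-1$.
\end{proof}

\section{Quasi-isometries}\label{sec:qi}
The proof of Theorem~\ref{thm:qi} has four steps. We first define the time at which $x$ and $F(x)$ can be decoded from each other. Next we show that bounds on running times pass between a string and its image. We use this to prove that both strings can bound the decoding time. A colouring then replaces each string by a very short name.

\subsection{The decoding time}
We may assume that $F$ is a bijection. Indeed, choose a quasi-isometry $G$ such that $FG$ and $GF$ are at bounded distance from the identity. The fibres of $F$ and $G$ have bounded diameter, and hence bounded size by~\eqref{eq:count}. Appending to each value the position of the argument in its fibre gives injections $F_1,G_1$ at bounded distance from $F,G$. The Schr\"oder--Bernstein construction gives a bijection that agrees at each point with $F_1$ or with $G_1^{-1}$. It is at bounded distance from $F$, and we replace $F$ by it. Now $F$ and $F^{-1}$ are Lipschitz, and Corollary~\ref{cor:transfer} applies to both.

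Fix $x$ and put $u=F(x)$. Let $n$ be the least power of two with $n\ge\max\{K(x),K(u)\}$. Since $K(z)=\dK(z,\Lambda)+O(1)$ and $F$ is Lipschitz, $n=O(K(x))$. After discarding finitely many $x$, we may assume that $n$ is large. Put $\lambda=\ceil{\lg\lg n}$. Since $n$ is a power of two, $K(n)=O(\lambda)$.

Say that $z$ is \emph{simple given} $y$ if $K(z\mid y)=O(\lambda)$. Say that $y$ \emph{bounds} an integer $t$ if some integer $t'\ge t$ is simple given $y$. We compose such estimates only a fixed number of times, so all constants depend on $F$ alone. Our goal is to show that $x$ and $u$ are simple given each other.

Let $K^t$ be complexity restricted to programs that halt within $t$ steps, and define $\Gamma_b^t\subseteq\Gamma_b$ using $K^t$. The neighbours of $z$ in $\Gamma_b^t$ are computable from $z,b,t$. Order the strings with $K(z)\le n$ by the least $t$ with $K^t(z)\le n$, breaking ties lexicographically. Let $\nu(z)\in\bits^n$ encode the position of $z$, and write $\pi[z]=\pi_{\nu(z)}$. Put
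\[
 m_z(\Lambda)=z,\qquad m_z(\rho)=\tup{z,\rho}\quad(\rho\in V\setminus\{\Lambda\}).
\]
Since $\pi[z]$ is computable from $z,n,b$, the map $m_z$ sends edges of $T(\pi[z])$ to pairs at distance $O(\lambda+\lg b)$. We may therefore fix $b=C_1\lambda$, with $C_1$ a large integer depending only on $F$, so that $F\circ m_z$ and $F^{-1}\circ m_z$ are homomorphisms into $\Gamma_b$. Put $h=h(n,b)$ and $\ell=2b(h+1)$. Then
\[
 \ell\ge\log_2n,\qquad\lg\ell=O(\lambda),\qquad K(n,b,h,\ell)=O(\lambda).
\]
The algorithms below receive these four parameters without further mention.

Let $Q^t(v)$ be the subgraph of $\Gamma_b^t$ induced on the vertices within $h$ steps of $v$, rooted at $v$. It has at most $2^{\ell/2}$ vertices. Write
\[
 z\prec_tv\quad\text{if $K^t(z)\le n$ and $\pi[z]$ fits $Q^t(v)$,}
\]
and write $z\bowtie_tv$ if both $z\prec_tv$ and $v\prec_tz$. These relations increase with $t$. The finite set $\{z:z\prec_tv\}$ is computable from $v,t$. By Lemma~\ref{lem:code},
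\begin{equation}\label{eq:degree}
 |\{z:z\prec_tv\text{ for some }t\}|<2^\ell.
\end{equation}
The maps $F\circ m_x$ and $F^{-1}\circ m_u$ are injective on the leaves, so $x\bowtie_tu$ for large $t$. Let $\tau$ be the least such $t$.

\subsection{Transferring a time bound}
\begin{lemma}\label{lem:time}
Suppose that $z=F(y)$ or $y=F(z)$. Let $t$ be an integer and let $Y$ be a set of at most $2^{2\ell}$ strings containing $y$. If the pair $(t,Y)$ is simple given $z$, then $y$ bounds $t$.
\end{lemma}
\begin{proof}
At most $2^{3\ell}$ strings $w$ satisfy $K^t(w\mid y')\le\ell$ for some $y'\in Y$, and we can compute all of them from $(t,Y)$. Let $w$ be the first string of length $3\ell+1$ that is not among them. It is simple given $z$. Corollary~\ref{cor:transfer}, applied to $F^{-1}$ or to $F$, gives
\[
 K(w\mid y)=O(\lambda+\lg\ell)=O(\lambda).
\]
For large $n$ this is at most $\ell$. By the choice of $w$, a shortest program for $w$ given $y$ runs for more than $t$ steps. Its running time is simple given $y$.
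\end{proof}

\subsection{Both strings bound the decoding time}
\begin{lemma}\label{lem:bound}
Both $x$ and $u$ bound $\tau$.
\end{lemma}
\begin{proof}
We may assume $\tau>0$. The setting is symmetric under exchanging $(x,F)$ with $(u,F^{-1})$, so we may also assume that $x\prec_{\tau-1}u$ fails. We first show that $x$ bounds $\tau$.

If $K^{\tau-1}(x)>n$, then the least $t$ with $K^t(x)\le n$ is at least $\tau$ and is simple given $x$. Suppose instead that $K^{\tau-1}(x)\le n$. Then $\pi=\pi[x]$ does not fit $Q^{\tau-1}(u)$.

Put $\phi=F\circ m_x$. The \emph{arrival time} of an edge of $T(\pi)$ is the least $t$ for which its image is an edge of $\Gamma_b^t$. For a leaf $\rho$, consider the closed walk that follows the tree from $\Lambda$ to $\rho$, crosses the chord to $\pi(\rho)$, and follows the tree back to $\Lambda$. Let $t_\rho$ be the largest arrival time on this walk. If $t_\rho<\tau$ for at least $N/2$ leaves, then the restriction of $\phi$ to their walks would show that $\pi$ fits $Q^{\tau-1}(u)$. Hence $t_\rho\ge\tau$ for more than $N/2$ leaves.

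Fix such a leaf $\rho$ and put $t=t_\rho$. Let $\sigma$ be an endpoint of an edge on its walk with arrival time $t$. Put $y=m_x(\sigma)$ and $z=F(y)$. The other end of the image edge has complexity at most $b$ given $z$, so $t$ is simple given $z$. The set
\[
 Y=\{m_{x'}(\sigma'):\ \sigma'\in V,\ x'\prec_tv\text{ for some vertex $v$ of }Q^t(z)\}
\]
is computable from $z,t$ and has at most $2^{h+1}2^\ell2^{\ell/2}\le2^{2\ell}$ elements. The whole walk has arrived by time $t$, so $u$ is a vertex of $Q^t(z)$. Also $x\prec_tu$, because $t\ge\tau$. Thus $y\in Y$, and $y$ bounds $\tau$ by Lemma~\ref{lem:time}.

The vertex $\sigma$ is a prefix of $\rho$ or of $\pi(\rho)$, and its length can be specified with $O(\lg h)=O(\lambda)$ bits. Hence $y$ is simple given $\tup{x,\rho}$. We obtain an integer $k=O(\lambda)$, independent of $\rho$, with the following property: for more than $N/2$ leaves $\rho$, some program of length at most $k$ outputs an integer at least $\tau$ on the condition $\tup{x,\rho}$.

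It remains to remove $\rho$. Let $J\le2^{k+1}N$ be the number of pairs $(p,\rho)$, with $|p|\le k$ and $\rho$ a leaf, for which $U(p,\tup{x,\rho})$ halts. The integer $j=\floor{2J/N}$ has $O(k)$ bits. Given $x,k,j$, run all these computations in parallel until $jN/2$ of them have halted. Fewer than $N/2$ halting computations are missed, so the largest integer output seen is at least $\tau$. Thus $x$ bounds $\tau$.

In either case, take $t\ge\tau$ that is simple given $x$. The set $\{v:v\prec_tx\}$ contains $u$, has fewer than $2^\ell$ elements and is computable from $x,t$. By Lemma~\ref{lem:time}, $u$ bounds $t$, and hence $\tau$.
\end{proof}

\subsection{Short names}
\begin{proof}[Proof of Theorem~\ref{thm:qi}]
By Lemma~\ref{lem:bound}, there are integers $t_x,t_u\ge\tau$ and $k=O(\lambda)$ with $K(t_x\mid x)\le k$ and $K(t_u\mid u)\le k$. Call a pair $(z,t)$ a \emph{request} if $K(t\mid z)\le k$. Requests $(z,t)$ and $(z',t')$ \emph{conflict} if $z\ne z'$ and there is a string $v$ with
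\[
 z\bowtie_tv\qquad\text{and}\qquad z'\bowtie_{t'}v.
\]
Given $k$, the requests can be enumerated. Conflict is decidable, because each request includes its time. For a fixed request,~\eqref{eq:degree} leaves fewer than $2^\ell$ choices of $v$ and then fewer than $2^\ell$ choices of $z'$. There are at most $2^k$ choices of $t'$. Thus each request conflicts with fewer than $2^{2\ell+k}$ others.

As each request appears, give it the first colour in $\bits^{2\ell+k}$ that is not used by an earlier conflicting request. Let $w$ be the colour of $(x,t_x)$. It is simple given $x$, and $\lg|w|=O(\lambda)$. By Corollary~\ref{cor:transfer}, $w$ is simple given $u$.

Given $u,w,k$, search for a request $(z,t)$ of colour $w$ with $z\bowtie_tu$. The request $(x,t_x)$ qualifies, so the search ends. Any qualifying request with $z\ne x$ would conflict with $(x,t_x)$ and have the same colour. The search therefore returns $x$, and $K(x\mid u)=O(\lambda)$.

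The same argument with $(u,t_u)$ and $F^{-1}$ gives $K(u\mid x)=O(\lambda)$. Since $n=O(K(x))$, we conclude that $\dK(x,F(x))=O(\lg\lg K(x))$.
\end{proof}

\section{The zero--one law}\label{sec:law}
We construct a graph on $\bits^n$ with a dichotomy for homomorphisms into $b$-hosts: either one fibre is very large, or most vertices lie in very small fibres. Lemma~\ref{lem:read} handles the second case. Throughout this section, $n\ge4$ and $M=2^n$.

\subsection{Large and small fibres}
By the existence of expanders~\cite{hoory}, there are graphs $E_n$ on $\bits^n$, of degree bounded by an absolute constant, with two properties:
\begin{enumerate}
\item[(E1)] every set $A$ with $|A|\le M/2$ has at least $3|A|/2$ vertices within one step of it;
\item[(E2)] any two disjoint sets of size at least $M/16$ are joined by an edge.
\end{enumerate}
For example, a regular graph whose nontrivial normalized eigenvalues have absolute value at most $1/20$ has both. Take the first such graph found by exhaustive search. Each vertex determines $n$, so adjacent vertices have information distance $O(1)$.

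Apply (E1) first to the neighbourhoods of a set and then to their complements. This gives the following consequence:
\begin{enumerate}
\item[(E3)] if $|A|\ge\alpha M$ and $k\ge1$, then all but a fraction $2^{-k}$ of $\bits^n$ lies within information distance $O(k+\log_2(1/\alpha))$ of $A$.
\end{enumerate}

\begin{lemma}\label{lem:quotient}
There are $400(b+3)$ permutations $\theta_i$ of $\bits^n$, computable from $n,b$, with the following property. Let $Z$ be $E_n$ together with all edges $\{x,\theta_i(x)\}$. If a homomorphism from $Z$ to a $b$-host has all fibres of size at most $2^{-b-5}M$, then fewer than $M/4$ vertices lie in fibres of size at least $2^bn$.
\end{lemma}
\begin{proof}
Put $S=\floor{M/(2^bn)}$. A \emph{pattern} consists of a set $A$ of at least $M/8$ vertices that is connected in $E_n$, a $b$-host $Q$ on $\{1,\ldots,S\}$, and a homomorphism $\psi$ from the subgraph of $E_n$ induced on $A$ to $Q$ with fibres of size at most $2^{-b-5}M$.

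There are at most $2^M$ sets $A$ and at most $(S+1)^{2^bS}\le2^M$ hosts $Q$. Following a spanning tree of $A$ gives at most $S2^{bM}\le2^{(b+1)M}$ maps $\psi$. So there are at most $2^{(b+3)M}$ patterns. A pattern is \emph{broken} if there are $x\in A$ and $i$ such that $\theta_i(x)\in A$ and $\psi(\theta_i(x))$ is not adjacent to $\psi(x)$.

Choose the permutations independently at random and fix a pattern. For each $i$, reveal $\theta_i(x)$ for $M/16$ vertices $x\in A$, one at a time. At most $M/32$ vertices of $A$ have images adjacent to $\psi(x)$, and fewer than $M/16$ values of $\theta_i$ have been used. Each step therefore breaks the pattern with conditional probability at least $1/8-1/32-1/16=1/32$. The pattern survives with probability at most
\[
 (31/32)^{25(b+3)M}<2^{-(b+3)M}.
\]
Hence some choice breaks all patterns, and exhaustive search finds one.

Suppose that a homomorphism violates the conclusion. Let $A_0$ be the union of its fibres of size at least $2^bn$. Then $|A_0|\ge M/4$, and the image of $A_0$ has at most $S$ vertices. If all components of $A_0$ in $E_n$ had size less than $M/8$, we could group them into two sets of size at least $M/16$, contrary to (E2). Restricting the homomorphism to a largest component thus gives a pattern, after renaming the image vertices and adding isolated ones. This pattern is not broken, a contradiction.
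\end{proof}

\subsection{Proof of the dichotomy}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
When $h=h(n,b)\le n$, write $x\in\bits^n$ as $w\rho$ with $|\rho|=h$, and put $\bar w=w0^h$. Each edge of $Z$, and each pair $\{w\rho,w\pi_{\bar w}(\rho)\}$, has information distance $O(\lg b)$ with an absolute constant. Appending one bit moves a string by $O(1)$. Since $F$ is Lipschitz, we can fix $b$, depending only on $F$, so that $F$ sends all these pairs to edges of $\Gamma_b$. The finitely many lengths with $n<4$ or $n<h(n,b)$ satisfy the first alternative when $C$ is large.

Suppose that some fibre $F^{-1}(g)\cap\bits^n$ has more than $2^{-b-5}M$ elements. Then (E3) and the Lipschitz bound give the first alternative.

Otherwise Lemma~\ref{lem:quotient} applies to the restriction of $F$ to $\bits^n$. More than three quarters of the strings lie in fibres of this restriction of size less than $2^bn$, and $2^bn\le\sqrt N$ by~\eqref{eq:h}. For at least half of the prefixes $w$, at least half of the strings $w\rho$ have this property. For such a prefix, apply Lemma~\ref{lem:read} to $\bar w$ and the map
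\[
 \phi(\sigma)=F(w\sigma)\qquad(\sigma\in V),
\]
with $R=O(h)=O(\lg n)$. We obtain $K(w\mid F(w))=O(\lg n)$. For any strings $x,x'$,
\begin{equation}\label{eq:stable}
 K(x'\mid F(x'))\le K(x\mid F(x))+O(\dK(x,x')),
\end{equation}
because we can pass from $F(x')$ to $F(x)$, then to $x$, and then to $x'$. Since $\dK(w,w\rho)=O(\lg n)$, at least half of the strings $x\in\bits^n$ satisfy $K(x\mid F(x))=O(\lg n)$. Now (E3) and~\eqref{eq:stable} give the second alternative.
\end{proof}

\section{Normalized information distance}\label{sec:nid}
Here we use Lemma~\ref{lem:read} with $b$ proportional to the complexity of the string.

\begin{proof}[Proof of Theorem~\ref{thm:nid}]
Fix $0<\varepsilon<1/2$, and take a corresponding $0<\delta<1$ that works for both $F$ and $F^{-1}$. Let $u=F(x)$. By exchanging $F$ with $F^{-1}$ if necessary, assume $K(u)\le K(x)=n$. It suffices to show that $\NID(x,u)\le11\varepsilon$ when $n$ is large.

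Let $w$ be a shortest program for $x$ with $K(w\mid x)=O(\lg n)$. Put $b=\floor{\delta n/100}$, so that $h\le\delta n/10+O(\lg n)$. Define $m(\rho)=\tup{w,b,\rho}$ and $\phi(\rho)=F(m(\rho))$ for $\rho\in V$. For large $n$,
\[
 \dK(x,m(\rho))\le2h+O(\lg n)\le\delta n.
\]
Hence $\NID(u,\phi(\rho))\le\varepsilon$. Since $K(\phi(\rho))\le n+\dK(u,\phi(\rho))+O(1)$, this gives
\begin{equation}\label{eq:nidball}
 \dK(u,\phi(\rho))\le2\varepsilon n+O(1),\qquad K(\phi(\rho))\le2n+O(1).
\end{equation}

The strings $m(\rho)$ have complexity at least $n-O(1)$, and $m$ sends edges of $T(\pi_w)$ to pairs at bounded distance. These pairs have normalized distance $O(1/n)$. By uniform continuity and~\eqref{eq:nidball}, their images have distance $o(n)$, uniformly in $x$ and in the edge. Thus $\phi$ is an injective homomorphism into $\Gamma_b$ for large $n$.

Apply Lemma~\ref{lem:read} with $R=4\varepsilon n+O(1)$. Together with~\eqref{eq:nidball}, it gives $K(x\mid u)\le10\varepsilon n+O(\lg n)$. Since $K(u)\le K(x)$, equation~\eqref{eq:symmetry} gives $K(u\mid x)\le K(x\mid u)+O(\lg n)$. Dividing by $n$ completes the proof.
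\end{proof}

\section{Non-existence of dilations}\label{sec:dilation}
Hou's lattice obstruction~\cite{hou} rests on the fact that a string lying between two others has a short description given them. We use a related fact: under a dilation, the image of a random string has a short description given the images of its halves. Repeated halving then reduces the dilation to a finite table.

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
Suppose that $F$ exists. Taking distances to $\Lambda$ and $F(\Lambda)$ gives
\begin{equation}\label{eq:size}
 K(F(x))=sK(x)+O(\lg|x|).
\end{equation}
Let $z=xy$ with $|x|=|y|=m$, and put $\Delta(z)=\max\{0,|z|-K(z)\}$. Write $\approx$ for equality up to $O(\Delta(z)+\lg m)$. Then $K(z)\approx2m$, and
\[
 K(x)\approx K(y)\approx\dK(x,y)\approx\dK(x,z)\approx\dK(y,z)\approx m.
\]
Let $X,Y,Z$ be the images of $x,y,z$. We have $K(X)\approx K(Y)\approx sm$ and $K(Z)\approx2sm$, and the three mutual distances are $\approx sm$. By~\eqref{eq:symmetry}, any strings $A,B$ satisfy
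\[
 K(A,B)=\min\{K(A),K(B)\}+\dK(A,B)+O(\lg K(A,B)).
\]
Therefore $K(X,Y)\approx K(X,Z)\approx K(Y,Z)\approx K(Z)$. It follows that $K(X\mid Z)\approx K(Y\mid Z)\approx0$, and then that $K(X,Y,Z)\approx K(Z)\approx K(X,Y)$. Hence
\begin{equation}\label{eq:join}
 K(F(z)\mid F(x),F(y))=O(\Delta(z)+\lg m).
\end{equation}
For uniformly random $z$, the expectation of $\Delta(z)$ is at most one by~\eqref{eq:count}.

Fix $m\ge1$, put $n=m2^k$, and let $v\in\bits^n$ be uniformly random. We describe $F(v)$ by the string $v$, the table of $F$ on $\bits^m$, and one prefix program from~\eqref{eq:join} for each dyadic block of $v$ of length $m2^i$, where $1\le i\le k$. The table has a size $C_m$ independent of $k$. Taking expectations,
\begin{align*}
 \mathbb E\,K(F(v))&\le n+O(\lg n)+O(C_m)+\sum_{i=1}^k2^{k-i}\,O(i+\lg m)\\
 &=n+O\Bigl(\frac{n\lg m}{m}\Bigr)+O(\lg n)+O(C_m).
\end{align*}
By~\eqref{eq:size}, the left side is at least $sn-O(\lg n)$. Divide by $n$ and let $k\to\infty$ to obtain $s\le1+O((\lg m)/m)$. For large $m$, this contradicts $s>1$.
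\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The coarse geometry of $B_K^*$ identifies each string $x$ up to $O(\log\log K(x))$ bits, and a Lipschitz map cannot retain an intermediate share of the information in a typical string.

Two questions remain open. First, we have no lower bound to match Theorem~\ref{thm:qi}: we do not know whether any quasi-isometry has unbounded displacement. Theorem~\ref{thm:fibres}(2) shows only that Lipschitz continuity and injectivity do not suffice for a sublogarithmic bound. Second, Theorem~\ref{thm:fibres}(1) bounds $K(x\mid F(x))$ for a quasi-isometric embedding whose image is not coarsely dense, but it does not bound $K(F(x)\mid x)$. We do not know whether such an embedding can add a substantial amount of information.

\end{document}
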